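# The probability that a fractional Brownian function deceives a Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how likely a random Hölder function is to be deceptive for a Genetic Algorithm (GA), in the sense that it and Goldberg's adjusted function have different maximizers. The function is a fractional Brownian motion of fixed exponent $h\in(0,1)$, sampled on $l$ bits with the standard binary code. The mutation and crossover probabilities are assumed to satisfy $p_c+lp_m\le\theta_0<1$.

We prove that the probability of deception tends to 1 as $l\to\infty$ if and only if $p_ml^{3/2}\to\infty$. In that case we give an exact equivalent for the logarithm of the probability of non-deception. At the threshold, we give the limiting probability when $p_c\to0$. The exponent enters these formulas only through a constant $\kappa_h$, which is of order $\sqrt{h/(1-h)}$ and equals $(\ln2)/\pi$ for Brownian motion. Above the threshold and for large $l$, very irregular paths are therefore *less* likely to be deceptive than nearly smooth ones.

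**Key-words:** Genetic Algorithms, Deceptivity Analysis, Hölder functions, Fractional Brownian Motion.

## 1 Introduction

Whether a GA is led towards the optimum of a function $f$ depends on the function, on its coding and on the genetic operators. Goldberg [5] summarized their combined effect in an adjusted function $f'$. The function $f$ is deceptive when its maximizer does not maximize $f'$.

Earlier work on deceptivity includes two kinds of results:

- constructions and sufficient conditions for deceptive or easy functions, as in [3, 5];
- bounds on $|f-f'|$ in terms of the regularity of $f$, obtained by Lutton and Lévy Véhel for Hölder functions [8, 9], and by Leblanc and Lutton for a bitwise notion of regularity [7].

The bound of [8] grows when the Hölder exponent decreases. Its authors infer that irregular functions are more likely to be deceptive, and they illustrate the bound on fractional Brownian motion (FBM). A uniform bound cannot settle this point. It certifies non-deceptivity only when it is smaller than the gap between the two largest sampled values, and this forces $p_m$ to be exponentially small in $l$.

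Since FBM is random, the word "likely" can be taken literally. Let $\Pi_l$ be the probability that an FBM of exponent $h$, sampled on $l$ bits, is not deceptive. We show that if $p_c+lp_m\le\theta_0<1$ and $p_ml^{3/2}\to\infty$, then
$$-\ln\Pi_l\ \sim\ \kappa_h\,p_m\,l^{3/2}\int_0^1\frac{\sqrt v\,dv}{1-(p_c+lp_m)v},\qquad \kappa_h\asymp\sqrt{\frac h{1-h}} .$$
To our knowledge, this probability has not been estimated before, even for Brownian motion.

The power $3/2$ has a simple origin. At distance $2^{-q}$ from the optimum, mutations of the $q$ leading bits add about $q$ almost independent pieces of the path. They form a noise of relative size $p_m\sqrt q$. This noise overturns the optimum at that scale with a probability proportional to its size, and the $l$ scales add up. The difficulty is that the noise is made from the path itself, and that the position of the optimum conditions the whole path. We handle this by a nonlinear Gaussian change of variables, of the kind studied by Ramer [13].

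We also need information on FBM seen from its maximum. Mönch [11] constructed the limiting law of this process for $h<1/2$. We need only its mean, but for every $h$, and we prove its convergence directly.

Sections 2 and 3 describe FBM near its maximum. Section 4 decomposes the adjusted function. The main theorem is derived in section 5 and discussed in section 6. The longer computations are in appendices A to D.

## 2 Fractional Brownian functions

**Definition 1 (FBM of exponent $h$).** *For $0<h<1$, this is the continuous centered Gaussian process $F$ on $\mathbf R$ with covariance $R(s,t)=\frac12(|s|^{2h}+|t|^{2h}-|s-t|^{2h})$.*

Its paths are locally Hölder with every exponent below $h$. We fix $h$ and write
$$\alpha=\min(h,1-h),\qquad n(t)=\log_2(1/|t|),\qquad D_n=\{t:2^{-n}\le|t|<2^{1-n}\}\quad(n\in\mathbf Z).$$
Until section 5, constants depend only on $h$ unless otherwise indicated.

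Let $e_I$ be the increment of $F$ over an interval $I$, divided by $|I|^h$. Then
$$|\mathrm{Cov}(e_I,e_J)|\le C\Big(\frac{|I|\,|J|}{\mathrm{diam}(I\cup J)^2}\Big)^{\alpha}.\tag1$$
When the diameter is at most $3\max(|I|,|J|)$, this holds because $|t|^{2h}$ is locally Hölder with exponent $h+\alpha$. Otherwise it follows from the size of the second derivative of $|t|^{2h}$.

The even and odd parts of $F$ have covariances $R_+(s,t)=\frac12(R(s,t)+R(s,-t))$ and $R-R_+$. By concavity,
$$R_+(s,t)\ge\tfrac12\big(|s|^{2h}+|t|^{2h}-(s^2+t^2)^h\big)>0\qquad(st\ne0).\tag2$$
We also need the following integral, computed in appendix B:
$$I_h=\int_{\mathbf R}\frac{R(1,s)}{|s|^{1+h}}\,ds=\pi\,\frac{\Gamma(1+2h)}{\Gamma(1+h)^2}\cot\frac{\pi h}2 .\tag3$$

For a finite set $V\subset\mathbf R\setminus\{0\}$, we equip $\mathbf R^V$ with the Euclidean norm $\|u\|^2=u\cdot R^{-1}u$, where the dot is the ordinary scalar product. The law $\gamma$ of $F|_V$ is then the standard Gaussian measure. We denote the generic point by $X$, with $X(0)=0$. Linear forms are identified with vectors through the new scalar product $\langle\cdot,\cdot\rangle$, so that $\langle\lambda,\lambda'\rangle=\mathrm{Cov}_\gamma(\lambda,\lambda')$. In particular $|u(t)|\le|t|^h\|u\|$. Except in appendix B, gradients refer to this structure.

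Let $\phi_0$ be smooth with compact support in $\mathbf R\setminus\{0\}$, and put $\phi_n(t)=2^{-nh}\phi_0(2^nt)$ for $n\in\delta\mathbf Z$. Uniformly in $V$,
$$\Big\|\sum a_n\phi_n\Big\|^2\le C(\phi_0,\delta)\sum a_n^2 .\tag4$$
Indeed, the spectral representation of FBM gives $\|u\|^2\le C\int|\hat u(\xi)|^2|\xi|^{1+2h}d\xi$ for such functions. Moreover $|\xi|^{1+h}|\hat\phi_n(\xi)|=k(2^{-n}\xi)$, where $\sum_nk(2^{-n}\xi)$ is bounded and $\int k(\xi)\,d\xi/|\xi|<\infty$. The Cauchy–Schwarz inequality gives (4).

Finally, let $f$ be the restriction of $F$ to $\mathbb G=\{k2^{-l}:0\le k<2^l\}$, and let $\tau$ be its almost surely unique maximizer.

**Proposition 1.** *For $x\in\mathbb G$ and $u\ge2^{-l}$,*
$$P(\tau=x)\le\frac{2^{-l}}{\min(x,1-x)},\qquad P\big(\min(\tau,1-\tau)\le u\big)\le Cu^c .$$

**Proof.** Among $k+1$ consecutive points of $2^{-l}\mathbf Z$, at most one beats all points within $k$ steps of it. By stationarity of the increments, each does so with probability at most $1/(k+1)$. This gives the first bound.

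If $\tau\le u$, then $\max_{[0,1]}F$ is at most twice the modulus of continuity of $F$ at $u$. That modulus exceeds $u^{h/2}$ with probability at most $Cu^c$. Molchan's theorem [10] states that $P(\max_{[0,1]}F\le\varepsilon)=\varepsilon^{(1-h)/h+o(1)}$ as $\varepsilon\to0$. This gives the second bound near 0, and time reversal gives it near 1. □

## 3 A general result on the near-optimal points

For $T\subset V$, let $K_T=\{u\ge0\text{ on }T\}$ and $\mu=\mu_T=\gamma(\,\cdot\mid K_T)$. Put $m_T(t)=E_\mu X(t)$. For $s\in T$, let $\rho(s)$ be the density of $X(s)$ at $0^+$ under $\mu$. These quantities do not depend on $V$, which we enlarge when needed.

The case of interest is
$$T_x=(\mathbb G-x)\setminus\{0\},\qquad X(t)=f(x)-f(x+t).$$
This vector has law $\gamma$, and $K_{T_x}$ is the event $\tau=x$. Thus $\rho(s)$ measures how often $x+s$ nearly ties with the optimum.

A standard Gaussian measure conditioned on a convex set, possibly the whole space, has two classical properties [1]:

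- **Concentration.** An $a$-Lipschitz function has variance at most $a^2$, and is sub-Gaussian about its mean with parameter $a$.
- **Transport.** If a probability measure satisfies $\mu'\le e^L\mu$, then $X\sim\mu$ and $X'\sim\mu'$ can be coupled so that $E\|X-X'\|^2\le2L$.

For a bounded Lipschitz vector field $U$, the divergence theorem gives
$$E_\mu[\langle U,X\rangle-\mathrm{div}\,U]=\sum_{s\in T}\rho(s)\,E_\mu[U(s)\mid X(s)=0].\tag5$$
In particular $E_\mu\langle\phi,X\rangle=\rho\cdot\phi$ and $m_T(t)=\sum_s\rho(s)R(s,t)$, which is Tallis's formula [14].

For a fixed vector $\psi\ge0$ we have
$$e^{-\rho\cdot\psi-\|\psi\|^2/2}\le\mu(X\ge\psi\text{ on }T)\le e^{-\rho\cdot\psi}.\tag6$$
The lower bound follows from the Cameron–Martin formula and Jensen's inequality. For the upper bound, the logarithm of the probability is concave in $\psi$ by Prékopa's theorem [12], and its derivative at 0 is $-\rho$.

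**Proposition 2** (appendix A). *For every finite $T$ and every $n$, we have $\sum_{s\in T\cap D_n}\rho(s)\le C2^{nh}$.*

For a linear form $\lambda$, set
$$\Theta(\lambda)=\sum_n\ \sup_{s\in D_n}|s|^{-h}|\mathrm{Cov}_\gamma(\lambda,X(s))|,\qquad N(\lambda)=\|\lambda\|+\Theta(\lambda).$$
Proposition 2 gives $|E_\mu\lambda|\le C\Theta(\lambda)$. Hence $\lambda$ is sub-Gaussian under $\mu$, without centering, with parameter $CN(\lambda)$. By (1),
$$\Theta(e_I)\le C\Big(\frac{|I|}{\mathrm{diam}(I\cup\{0\})}\Big)^\alpha,\qquad N(X(s)-X(t))\le C|s-t|^h.\tag7$$
The usual chaining bounds for FBM therefore hold under every $\mu_T$, with uniform constants.

Call $T$ *$\varepsilon$-dense* if it comes within $\varepsilon$ of every point of $[-1/\varepsilon,1/\varepsilon]$.

**Proposition 3** (appendix B). *There is a number $\omega_h$ such that $m_T(1)\to\omega_h$ as $\varepsilon\to0$, uniformly over finite $\varepsilon$-dense sets $T$.*

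We define
$$\boxed{\ \kappa_h=\sqrt{\frac2\pi}\ \frac{\omega_h\ln2}{I_h}\ }$$
It is positive by appendix D. It gives the average density of near-ties per scale.

**Proposition 4.** *Let $\varphi$ be continuous on $[0,1]$ and $T=T_x$. As $l\to\infty$, uniformly for $\min(x,1-x)\ge2^{-l^{3/4}}$,*
$$\frac1{l\sqrt{2\pi}}\sum_{s\in T}\rho(s)|s|^h\varphi\Big(\frac{n(s)}l\Big)\longrightarrow\kappa_h\int_0^1\varphi .$$

**Proof.** We evaluate in two ways the integral
$$\int_{2^{-l}\le|t|\le1}m_T(t)\,\varphi(n(t)/l)\,|t|^{-1-h}dt .$$
By scaling and reflection, $m_T(t)=|t|^hm_{T/t}(1)$. The ratio $m_T(t)/|t|^h$ is bounded by (7). By Proposition 3, it is $\omega_h+o(1)$ outside $o(l)$ of the sets $D_n$. The integral thus equals $2\omega_hl\ln2\int_0^1\varphi+o(l)$.

Now substitute $m_T(t)=\sum_s\rho(s)R(s,t)$. By (1), $|R(s,t)|\le C|st|^h2^{-\alpha|n(s)-n(t)|}$. Using (3), Proposition 2 and the uniform continuity of $\varphi$, the integral also equals $I_h\sum_s\rho(s)|s|^h\varphi(n(s)/l)+o(l)$. □

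## 4 Deceptivity Analysis

### 4.1 The adjusted function

Write $x=\sum_{j=1}^lx_j2^{-j}$. The Walsh function of a set $J$ of positions is $\prod_{j\in J}(-1)^{x_j}$. As in [5, 8], $f'$ is obtained by multiplying the corresponding coefficient of $f$ by
$$1-p_c\frac{\max J-\min J}{l-1}-2p_m|J|,$$
and leaving the mean unchanged.

**Definition 2 (deceptivity).** *The function $f$ is deceptive if $\tau$ does not maximize $f'$. We write $\Pi_l$ for the probability that $f$ is not deceptive.*

This is the 0-deceptivity of [8].

Let $M_j$ act on functions by flipping bit $j$. Let $P_j$ average over the bits after position $j$, and let $S_j$ average over the first $j$ bits. On Walsh functions, $(I-P_j)(I-S_j)$ keeps exactly the sets $J$ that meet both sides of the cut $j$. So, up to an additive constant,
$$f'=f+p_m\sum_{j=1}^l(M_j-I)f+\frac{p_c}{l-1}\sum_{j=1}^{l-1}(P_j+S_j-I)f .\tag8$$

From now on we put
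$$\theta=p_c+lp_m,\qquad\Lambda=p_ml^{3/2},\qquad b=p_m+\frac{p_c}{l-1}\le\frac{2\theta}l ,$$
and we assume $\theta\le\theta_0<1$. This says that the survival factor in Holland's schema theorem is bounded below for all schemata. It implies $\Lambda\le\sqrt l$.

### 4.2 Signal, noise and remainder

Fix $x\in\mathbb G$ and take $V=T=T_x$. Let $d_j=\pm2^{-j}$ be the displacement caused by flipping bit $j$ of $x$. Suppose that $x+t\in\mathbb G$ has the same first $q-1$ bits as $x$. Separating the terms $j<q$ in (8) gives
$$f'(x)-f'(x+t)=\big(1-(q-1)b\big)X(t)+p_mW_q(t)+Y_q(t).\tag9$$
The noise is
$$W_q(t)=\sum_{j<q}\big(X(d_j+t)-X(d_j)\big).$$
The remainder is $Y_q(t)=\mathcal Y(x+t)-\mathcal Y(x)$, where $\tilde X(y)=X(y-x)$ and
$$\mathcal Y=p_m\sum_{j=q}^l(M_j-I)\tilde X+\frac{p_c}{l-1}\Big(\sum_{j=q}^{l-1}(P_j-I)\tilde X+\sum_{j=1}^{l-1}S_j\tilde X\Big).$$

**Lemma 1** (appendix C). *With maxima taken over all such $t$,*
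$$\max_t\|Y_q(t)\|+\Big(E_\mu\max_tY_q(t)^2\Big)^{1/2}\le Cb\,2^{-qh}.$$

Two close points may differ at an early bit. To control this, let $\sigma_n$ be the length of the run of equal bits of $x$ ending at position $n$, with $\sigma_n=0$ for $n\le0$. Suppose that $|t|<2^{-n}$ and that $x+t$ first differs from $x$ at bit $q<n\le l$. Then $x$ is within $2^{-n}$ of a multiple of $2^{-q}$, so $x_{q+1}=\dots=x_n$. Therefore
$$n-q\le\sigma_n.\tag{10}$$

## 5 Deceptivity of fractional Brownian functions

### 5.1 Non-deceptivity as a barrier condition

Fix $0<\delta<1$ and a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_k\chi(\cdot-k)=1$. To a sign $\pm$ and an integer $k$ we attach the function
$$\phi_A(t)=|t|^h\,\chi(n(t)/\delta-k)\,\mathbf 1_{\pm t>0}$$
and the *cell* $A=\{t\in T:\phi_A(t)>0\}$. Cells keep their labels, and empty cells are discarded. There are $O(l/\delta)$ cells, and $\sum_A\phi_A(t)=|t|^h$ on $T$.

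Let $q_A$ be the first position at which some $x+t$, $t\in A$, differs from $x$. Put
$$n_A=k\delta,\qquad\sigma(A)=\sigma_{\lfloor n_A\rfloor-1},\qquad\nu_A=2^{h\sigma(A)},\qquad a_A=1-(q_A-1)b\ge1-\theta_0 .$$
Every $t\in A$ satisfies $|t|<2^{1-q_A}$. Together with (10), this gives $|n_A-q_A|\le\sigma(A)+2$.

For $t\in A$, define the linear forms
$$\lambda_{A,t}=-|t|^{-h}W_{q_A}(t),\qquad Z_{A,t}=\big(p_m\lambda_{A,t}-|t|^{-h}Y_{q_A}(t)\big)/a_A .$$
By (9), $f'(x)\ge f'(x+t)$ if and only if $|t|^{-h}X(t)\ge Z_{A,t}$, for any cell $A$ containing $t$.

For a family $\mathcal A$ of cells, consider the map $\Psi:\mathbf R^T\to\mathbf R^T$ given by
$$\Psi=\sum_{A\in\mathcal A}G_A\,\phi_A .$$
The *upper barrier* uses $G_A=\max_{t\in A}Z_{A,t}^+$, and the *lower barrier* uses $G_A=\min_{t\in A}Z_{A,t}^+$. Then
$$\{X\ge\Psi^{\rm up}(X)\}\ \subset\ \{\tau=x,\ f\text{ not deceptive}\}\ \subset\ \{X\ge\Psi^{\rm low}(X)\}.\tag{11}$$
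The first inclusion holds when $\mathcal A$ contains all cells. The second holds for every $\mathcal A$.

Set $\beta=(1+h)/2$. We consider families satisfying, for a fixed $K$,
$$\sum_{A\in\mathcal A}2^{\beta\sigma(A)}\le Kl .\tag{12}$$
In the rest of this section and in appendix C, $C_0$ depends only on $h$ and $\theta_0$. Other constants and the $o(1)$ terms may also depend on $\delta$ and $K$. All are uniform in $x$, $\mathcal A$, $p_m$ and $p_c$. Condition (12) implies
$$\max_{\mathcal A}\sigma(A)=O(\ln l),\qquad b\sum_{\mathcal A}\nu_A\le C\theta,\qquad b^2\sum_{\mathcal A}\nu_A^2=o(1)\,\theta^2 .\tag{13}$$
The last estimate uses $\max\nu_A\le(Kl)^{h/\beta}=o(l)$.

Let $g_A$ be the maximum or the minimum of $\lambda_{A,t}^+$ over $t\in A$, according to the barrier. Let $\xi_A=\langle\phi_A,X\rangle$.

**Lemma 2** (appendix C).

(a) $\sum_A\max_{t\in A}\lambda_{A,t}(u)^2\le Cl\|u\|^2$ *for every $u$.*

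(b) $|\lambda_{A,t}(\phi_A)|\le C$, $\ E_\mu g_A^2\le Cl$ *and* $E_\mu\xi_A^4\le C$.

(c) $\big|E_\mu[g_A\xi_A]-\sqrt{q_A/2\pi}\ \rho\cdot\phi_A\big|\le C_0\delta^h\sqrt l\ \rho\cdot\phi_A+Cl^{1/4}$.

### 5.2 The cost of a barrier

Put
$$\varphi_\theta(v)=\frac{\sqrt v}{1-\theta v},\qquad \mathcal S_{\mathcal A}=\frac1{l\sqrt{2\pi}}\sum_{A\in\mathcal A}\sum_{s\in A}\rho(s)\phi_A(s)\,\varphi_\theta\Big(\frac{n(s)}l\Big).$$

**Proposition 5.** *Under (12), for either barrier, $L=-\ln\mu(X\ge\Psi(X))$ satisfies*
$$|L-\Lambda\mathcal S_{\mathcal A}|\le(C_0\delta^h+o(1))\Lambda+C\theta .$$

**Proof.** *Step 1: the barrier is a small perturbation.* By Lemma 1,
$$|G_A(u)-G_A(u')|\le Cp_m\max_{t\in A}|\lambda_{A,t}(u-u')|+Cb\nu_A\|u-u'\|,\tag{14}$$
$$\|G_A-p_mg_A/a_A\|_{L^2(\mu)}\le Cb\nu_A .\tag{15}$$
By (4), (13), (14) and Lemma 2(a), $\Psi$ has a Lipschitz constant $\epsilon_l\le Cp_m\sqrt l+o(1)=o(1)$. The same estimates, with (15) and Lemma 2(b), give
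$$E_\mu\|\Psi\|^2+\operatorname{ess\,sup}\|D\Psi\|_{HS}^2\le C\sum_{\mathcal A}(p_m^2l+b^2\nu_A^2)\le C\theta^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Almost everywhere we also have
$$|\mathrm{tr}\,D\Psi|\le\sum_{\mathcal A}|\langle\nabla G_A,\phi_A\rangle|\le C\sum_{\mathcal A}(p_m+b\nu_A)\le C\theta .$$
For $\epsilon_l\le1/2$, the power series of the logarithm shows that $\ln\det(I-D\Psi)$ differs from $-\mathrm{tr}\,D\Psi$ by at most $\|D\Psi\|_{HS}^2$. Hence $|\ln\det(I-D\Psi)|\le C\theta$.

*Step 2: change of variables.* The map $I-\Psi$ is a bi-Lipschitz bijection of $\mathbf R^T$, and it sends $K'=\{u\ge\Psi(u)\}$ onto $K_T$. Since $\Psi\ge0$, we have $K'\subset K_T$. So $\mu'=\gamma(\cdot\mid K')$ satisfies $\mu'\le e^L\mu$. Let
$$\mathcal J(u)=\langle\Psi(u),u\rangle-\tfrac12\|\Psi(u)\|^2+\ln\det(I-D\Psi(u)).$$
Changing variables in the two directions gives
$$e^L=E_{\mu'}e^{\mathcal J},\qquad e^{-L}=E_\mu e^{-\mathcal J((I-\Psi)^{-1}X)} .$$
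By Jensen's inequality,
$$E_{\mu'}\mathcal J\ \le\ L\ \le\ E_\mu\,\mathcal J\big((I-\Psi)^{-1}X\big).\tag{16}$$

*Step 3: the two sides of (16) are close.* Put $H=E_\mu\langle\Psi(X),X\rangle$. Let $X\sim\mu$, let $X'$ have a density, and put $d^2=E\|X-X'\|^2$. Write
$$\langle\Psi(X'),X'\rangle-\langle\Psi(X),X\rangle=\langle\Psi(X'),X'-X\rangle+\sum_{\mathcal A}\big(G_A(X')-G_A(X)\big)\xi_A(X).$$
The $L^2$ norm of $\Psi(X')$ is at most $C\theta+\epsilon_ld$. By (14) and Lemma 2(a,b), the last sum has $L^1$ norm at most $C(p_ml+b\sum\nu_A)d\le C\theta d$. Consequently
$$|E\mathcal J(X')-H|\le C\theta(1+d)+2\epsilon_ld^2 .$$
For $X'=(I-\Psi)^{-1}X$ we have $\|X'-X\|\le2\|\Psi(X)\|$, so $d\le C\theta$. For $X'\sim\mu'$, the transport inequality allows $d^2\le2L$. Thus (16) yields
$$H-C\theta(1+\sqrt L)-4\epsilon_lL\ \le\ L\ \le\ H+C\theta .\tag{17}$$

*Step 4: the value of $H$.* By (13) and (15),
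$$H=\sum_{\mathcal A}\frac{p_m}{a_A}E_\mu[g_A\xi_A]+O(\theta).$$
By (13), $\sqrt{q_A}/a_A=\sqrt l\,(\varphi_\theta(n(s)/l)+o(1))$ uniformly for $s\in A\in\mathcal A$. Proposition 2 gives $\sum_A\rho\cdot\phi_A\le C_0l$. Since $p_ml^{5/4}=o(1)\Lambda$, Lemma 2(c) gives
$$|H-\Lambda\mathcal S_{\mathcal A}|\le(C_0\delta^h+o(1))\Lambda+C\theta .$$
In particular $L=O(\Lambda+\theta)$ by (17). Therefore $C\theta\sqrt L\le\delta\Lambda+C'\theta$, and (17) proves the proposition. □

### 5.3 The probability of deception

Let
$$\Phi(\theta)=\int_0^1\varphi_\theta=\frac2\theta\Big(\frac{\operatorname{artanh}\sqrt\theta}{\sqrt\theta}-1\Big),\qquad\Phi(0)=\frac23 .$$
The functions $\varphi_\theta$, $\theta\le\theta_0$, form a compact family, so Proposition 4 is uniform over them. It remains to average over the position of the optimum.

**Lower bound.** Fix $\eta>0$. By Proposition 1, there is $u>0$ such that $\min(\tau,1-\tau)>u$ with probability at least $1-\eta/2$ for large $l$. On that range, the law of $\tau$ is at most $1/u$ times the uniform law.

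Under the uniform law, $P(\sigma_n>k)\le2^{-k}$. Since $\beta<1$, the sum in (12) over all cells has mean $O(l)$. For $K$ large, $\tau$ therefore lies in the above range and satisfies (12) for all cells with probability at least $1-\eta$. By (11) and Propositions 4 and 5,
$$\Pi_l\ge(1-\eta)\exp\Big(-\big(\kappa_h\Phi(\theta)+C_0\delta^h+o(1)\big)\Lambda-C\theta\Big).\tag{18}$$

**Upper bound.** Choose $k\ge1$ with $2^{-k}\le\delta/2$. Call $x$ *regular* if $\min(x,1-x)\ge2^{-l^{3/4}}$ and $\sigma_n>k$ for at most $\delta l$ positions $n$.

Under the uniform law, the events $\{\sigma_n>k\}$ are independent within each residue class of $n$ modulo $k$. By Hoeffding's inequality, the second condition fails with probability $O(e^{-cl})$. Proposition 1 then shows that $\tau$ is regular except with probability $O(e^{-cl^{3/4}})$.

For regular $x$, take $\mathcal A=\{A:\sigma(A)\le k\}$, which satisfies (12). The omitted cells lie in at most $C_0\delta l$ of the sets $D_n$. By Propositions 2 and 4, $\mathcal S_{\mathcal A}\ge\kappa_h\Phi(\theta)-C_0\delta-o(1)$. Using the lower barrier in (11) and Proposition 5, we obtain
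$$\Pi_l\le\exp\Big(-\big(\kappa_h\Phi(\theta)-C_0\delta^h-o(1)\big)\Lambda+C\theta\Big)+O(e^{-cl^{3/4}}).\tag{19}$$

Recall that $\Lambda\le\sqrt l$, and that $\theta=p_c+\Lambda/\sqrt l$. Letting $l\to\infty$ in (18) and (19), and then $\delta,\eta\to0$, gives parts 1 and 2 of the following theorem. Part 3 is (18) with $\delta$ and $\eta$ fixed.

**Theorem 1.** *Fix $0<h<1$ and $\theta_0<1$. Let $f$ be an FBM of exponent $h$, sampled on $l$ bits with the standard binary code. Let $p_m$ and $p_c$ depend on $l$, with $p_c+lp_m\le\theta_0$. As $l\to\infty$:*

1. *If $p_ml^{3/2}\to\infty$, then*
$$\boxed{\ -\ln\Pi_l\ \sim\ \kappa_h\,\Phi(p_c+lp_m)\;p_m\,l^{3/2}\ }$$
2. *If $p_ml^{3/2}\to\lambda\in[0,\infty)$ and $p_c\to0$, then $\Pi_l\to\exp(-\frac23\kappa_h\lambda)$.*
3. *If $p_ml^{3/2}$ is bounded, then $\liminf\Pi_l>0$.*

*In particular, the probability that $f$ is deceptive tends to 1 if and only if $p_ml^{3/2}\to\infty$.*

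## 6 Influence of the exponent and of the parameters

**Theorem 2** (appendix D). *We have $\kappa_{1/2}=(\ln2)/\pi$, and for all $h\in(0,1)$,*
$$\frac{4-4^h}{2\pi}\le\omega_h^2\le I_h .$$
*There are absolute constants $c,C>0$ such that*
$$c\sqrt{\frac h{1-h}}\le\kappa_h\le C\sqrt{\frac h{1-h}} .$$

- **Dependence on $h$.** The constant $\kappa_h$ tends to 0 as $h\to0$ and to infinity as $h\to1$. The explicit bounds already separate the two exponents used for the Weierstrass experiments of [8]. From $I_{0.3}\approx6.840$ and $I_{0.95}\approx0.4706$ we get
$$\kappa_{0.3}<0.212<\kappa_{1/2}\approx0.2206<0.242<\kappa_{0.95}.$$
In case 1 of Theorem 1, with equal parameters and $l$ large, the roughest of these three processes is the least likely to be deceptive. This reverses the order suggested by the uniform bound.

- **Comparison with a smooth function.** Take $f(x)=-(x-3/4)^2$ and $p_c=0$, and put $\bar x=(1-2^{-l})/2$. The function $x-\bar x$ has Walsh order 1, and its square is a constant plus terms of order 2. For $p_m<1/4$, $f'$ is thus a concave parabola whose vertex is displaced by $(3/4-\bar x)\,2p_m/(1-4p_m)$. It is deceptive for all $2^{-l}\le p_m<1/4$. An FBM is non-deceptive with probability tending to 1 whenever $p_m=o(l^{-3/2})$ and $p_c=0$.

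- **Dependence on $p_m$ and $l$.** For Brownian motion with $p_c=0$ and $p_m=\lambda l^{-3/2}$, we get $\Pi_l\to2^{-2\lambda/(3\pi)}$. For the usual scaling $p_m=a/l$, with $a>0$ and $p_c$ fixed and $a+p_c<1$, every exponent gives
$$\Pi_l=\exp\big(-(\kappa_h\,a\,\Phi(a+p_c)+o(1))\sqrt l\,\big).$$

- **Dependence on $p_c$.** Crossover alone, with $p_c\le\theta_0$, cannot make deception asymptotically certain. Above the threshold, it amplifies the effect of mutation by the factor $\Phi(p_c+lp_m)/\Phi(lp_m)$.

## 7 Conclusion

For FBM with $p_c+lp_m\le\theta_0<1$, the threshold for deception is $p_m\asymp l^{-3/2}$, whatever the exponent. The probability of deception is governed by the density of near-ties around the optimum, and this density is small for very rough paths. These results concern the static notion of Definition 2, with $h$ fixed as $l\to\infty$. They make no claim about running times.

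Two questions remain open:

1. *The threshold with non-vanishing crossover.* When $p_ml^{3/2}$ is bounded and $p_c$ tends to a positive limit, we have shown that $\liminf\Pi_l>0$ but have not determined a limit.
2. *Monotonicity.* We have found the order of $\kappa_h$, but have not proved that it increases on the whole interval $(0,1)$.

## A Bound on the density of near-ties

We prove Proposition 2. Write $m=m_T$ and $z_n=2^{-nh}\sum_{s\in T\cap D_n}\rho(s)$.

By concentration, $X-m$ has sub-Gaussian increments under $\mu$ for the metric $|s-t|^h$. By chaining, $X\ge m-C2^{-nh}$ on $T\cap D_n$ with probability at least $1/2$. The upper bound in (6), with $\psi=(m-C2^{-nh})^+\mathbf 1_{D_n}$, then gives
$$\sum_{s\in T\cap D_n}\rho(s)m(s)\le1+Cz_n .$$
The left side equals $\sum_kQ_{nk}$, where
$$Q_{nk}=\sum_{s\in T\cap D_n}\ \sum_{t\in T\cap D_k}\rho(s)\rho(t)R(s,t).$$

Fix $n_0$ and let $w_n=e^{-\eta|n-n_0|}$. Since $Q$ is symmetric,
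$$\sum_{n,k}w_nw_kQ_{nk}+\frac12\sum_{n,k}(w_n-w_k)^2Q_{nk}\le\sum_nw_n^2(1+Cz_n).$$

In the first sum, replacing $R$ by $R_+$ can only decrease the value, because $R-R_+$ is a covariance. All terms are then nonnegative by (2), and those with $n=k$ give at least $c\sum w_n^2z_n^2$.

For the second sum, we use
$$|Q_{nk}|\le Cz_nz_k2^{-\alpha|n-k|},\qquad(w_n-w_k)^2\le4w_nw_k\sinh^2(\eta|n-k|/2).$$
For small $\eta$, its absolute value is thus at most $C\eta^2\sum w_n^2z_n^2$.

Fixing $\eta$ small enough, we get $\sum w_n^2z_n^2\le C\sum w_n^2(1+z_n)$. By Cauchy–Schwarz, $\sum w_n^2z_n^2\le C$, and so $z_{n_0}\le C$. □

## B Convergence of the conditional mean

**Spectral formulas.** With $c_h=\Gamma(1+2h)\sin(\pi h)/\pi$, we have
$$R(s,t)=c_h\int_0^\infty\big[(1-\cos s\xi)(1-\cos t\xi)+\sin s\xi\,\sin t\xi\big]\frac{d\xi}{\xi^{1+2h}} .$$
For $0<\Re z<1$,
$$\int_0^\infty\frac{1-\cos\xi}{\xi^{1+z}}d\xi=\frac{\pi}{2\Gamma(1+z)\sin\frac{\pi z}2},\qquad\int_0^\infty\frac{\sin\xi}{\xi^{1+z}}d\xi=\frac{\pi}{2\Gamma(1+z)\cos\frac{\pi z}2}.$$
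Hence $I_h$ is $2c_h$ times the square of the first integral at $z=h$, which proves (3). The Mellin–Plancherel formula gives
$$R(s,t)=|st|^h\int_{\mathbf R}|s/t|^{iy}\big(k_+(y)+\mathrm{sgn}(st)\,k_-(y)\big)\,dy,$$
$$k_\pm(y)=\frac{c'_h}{\Gamma(1+h+iy)\,\Gamma(1+h-iy)\,(\cosh\pi y\mp\cos\pi h)} .$$

The functions $k_\pm$ are positive and integrable on $\mathbf R$. They are analytic on $|\Im y|\le\alpha/2$, where Stirling's formula shows that their logarithmic derivatives are bounded. So there is $\eta_0>0$ such that $|k_\pm(y+i\eta)-k_\pm(y)|\le k_\pm(y)/3$ for real $y$ and $|\eta|\le\eta_0$.

Let $w$ be the diagonal matrix with entries $|s|^\eta$, $s\in V$. Shifting the contour shows that $wRw^{-1}$ has the above representation with $k_\pm(y+i\eta)$. By Cauchy–Schwarz,
$$wRw^{-1}=R^{1/2}(I+\mathcal E)R^{1/2},$$
where $\mathcal E$ has operator norm at most $1/3$. Inverting this relation gives
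$$u\cdot wR^{-1}w^{-1}u\ge\tfrac12\|u\|^2 .\tag{20}$$

**Decay of correlations between scales.** Let $B\subset D_n$ be finite. Let $G$ be a function of $(|s|^{-h}X(s))_{s\in B}$ that is 1-Lipschitz for the supremum norm. We claim that
$$|\mathrm{Cov}_{\mu_T}(X(1),G)|\le C2^{-\eta_0|n|}.\tag{21}$$
We use the Helffer–Sjöstrand representation [6] with a Combes–Thomas weight [2], in the ordinary coordinates of $\mathbf R^V$.

Replace $\mathbf 1_{K_T}$ by $\exp(-a\sum_{s\in T}U_0(X(s)))$. Here $U_0\ge0$ is smooth and convex, has bounded second derivative, and vanishes exactly on $[0,\infty)$. It suffices to prove (21) uniformly in $a$, and then to let $a\to\infty$. For this measure the representation reads
$$\mathrm{Cov}(X(1),G)=E\sum_sv(s)\,\partial_sG,\qquad(\mathcal L+R^{-1}+\mathcal D)v=\mathbf 1_{\{1\}} .$$
The operator $\mathcal L$ is the nonnegative diffusion generator of the measure, acting on each coordinate of the vector field $v$. The matrix $\mathcal D$ is diagonal and nonnegative.

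Pair the equation with $w^2v$ and take expectations. The terms $\mathcal L$ and $\mathcal D$ contribute nonnegative amounts. By (20),
$$\tfrac12E\|wv\|^2\le E\,v(1)\le E\|wv\|,$$
so $E\|wv\|\le2$. Now $|v(s)|\le|s|^{h-\eta}\|wv\|$ and $\sum_s|s|^h|\partial_sG|\le1$. Choosing $\eta=\pm\eta_0$ according to the sign of $n$ proves (21).

**Adding constraints at one scale.** Let $\mathcal B=\{X\ge0\text{ on }B\}$. Then
$$m_{T\cup B}(1)-m_T(1)=\mathrm{Cov}_{\mu_T}(X(1),\mathbf 1_{\mathcal B})\,/\,\mu_T(\mathcal B).\tag{22}$$
By (4) and Proposition 2, there is $\phi\ge0$ with $\phi(t)\ge|t|^h$ on $D_n$ and $\|\phi\|+\rho\cdot\phi\le C$, uniformly in $T$ and $n$.

We first bound the denominator. By (7) and chaining, there is a constant $a$ such that $X(t)\ge-a|t|^h$ on $B$ with $\mu_T$-probability at least $3/4$. Also $\langle\phi,X\rangle\le C$ with probability at least $3/4$. Translation by $a\phi$ sends the intersection of these events with $K_T$ into $K_T\cap\mathcal B$. The Cameron–Martin formula gives $\mu_T(\mathcal B)\ge c$.

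Next, the lower bound in (6) with $\psi=r\phi$ gives, for every finite $T'$ and $0<r\le1$,
$$\mu_{T'}\Big(\min_{s\in T'\cap D_n}|s|^{-h}X(s)<r\Big)\le Cr .\tag{23}$$
Consider the function $\min\big(1,r^{-1}\min_{B}|s|^{-h}X(s)^+\big)$. By (23) with $T'=T\cup B$, it differs from $\mathbf 1_{\mathcal B}$ on a set of $\mu_T$-measure at most $Cr$. By (21), the covariance in (22) is therefore at most $C(2^{-\eta_0|n|}/r+\sqrt r)$ in absolute value. Optimizing over $r$ gives
$$|m_{T\cup B}(1)-m_T(1)|\le C2^{-\eta_0|n|/3}.\tag{24}$$

Now fix $n$, and let $T$ be $\varepsilon$-dense with $\varepsilon\to0$. If $\mathcal B$ fails, one of two things happens in $D_{n-1}\cup D_n\cup D_{n+1}$:

- $X$ is below $\varepsilon^{h/2}$ at a point of $T$;
- $X$ varies by more than $\varepsilon^{h/2}$ between two points at distance at most $\varepsilon$.

Both probabilities tend to 0, by (23) and by chaining respectively. Since $\mathrm{Var}_{\mu_T}X(1)\le1$, the difference (22) tends to 0 uniformly in $T$ and $B$.

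**Proof of Proposition 3.** Given two $\varepsilon$-dense sets, pass from each to their union by adding the missing points one $D_n$ at a time. Each term of the resulting sum tends to 0 with $\varepsilon$, and (24) is a summable majorant. Hence $m_T(1)$ satisfies the Cauchy criterion. □

## C Computation of the remainder and of the noise

**Proof of Lemma 1.** Let $y,y'$ share the first $q-1$ bits of $x$ and first differ from each other at bit $n\ge q$. We estimate $N(\mathcal Y(y)-\mathcal Y(y'))$ term by term, using (7).

- For $q\le j<n$, the terms in $M_j-I$ and $P_j-I$ involve at most two increments, of length below $2^{1-n}$. Each contributes $O(b2^{-nh})$.
- For $j\ge n$, these terms are averages of increments of length at most $2^{-j}$. Each contributes $O(b2^{-jh})$.
- The difference $S_j\tilde X(y)-S_j\tilde X(y')$ is an average of $2^j$ increments, spaced by $2^{-j}$, of a common length $a\le\min(2^{-j},2^{1-n})$. By (1) and (7), its variance and its value of $\Theta$ are at most $Ca^{2h}2^{-j\alpha}$ and $Ca^h2^{-j\alpha}$. These bounds are summable in $j$.

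Altogether,
$$N(\mathcal Y(y)-\mathcal Y(y'))\le Cb(n-q+1)2^{-nh}.$$
This bounds $\|Y_q(t)\|$. For the maximum, we chain along the binary tree of strings. Level $n$ has $O(2^{n-q})$ links, each sub-Gaussian under $\mu$. The $L^2(\mu)$ norm of the maximum is thus at most
$$Cb\sum_{n\ge q}(n-q+1)^{3/2}2^{-nh}\le Cb2^{-qh}.\qquad\square$$

**Proof of Lemma 2(a).** Let $t\in A$ and $t'\in A'$, with $|t'|\le|t|$. Apply (1) to the increment from $d_j$ to $d_j+t$ and the increment from $d_i$ to $d_i+t'$, where $j<q_A$ and $i<q_{A'}$.

For $i=j$, the normalized covariance is $O(|t'/t|^\alpha)$. For $i\ne j$, we have $|d_i-d_j|\ge2^{-\min(i,j)-1}$ and $|t|<2^{1-q_A}$, so it is
$$O\big(|t'/t|^\alpha\,4^{-\alpha(q_A-\min(i,j))}\big).$$
Summing over $i$ and $j$ gives $|\langle\lambda_{A,t},\lambda_{A',t'}\rangle|\le Cl\,2^{-\alpha|n_A-n_{A'}|}$. For any choice of one point in each cell, the Gram matrix therefore has norm $O(l)$. This proves (a).

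Within one cell, the same computation gives
$$\|\lambda_{A,t}\|^2=q_A+O(1),\qquad\|W_{q_A}(t)-W_{q_A}(t')\|^2\le C_0q_A|t-t'|^{2h}.$$
Hence $\|\lambda_{A,t}-\lambda_{A,t'}\|\le C_0\sqrt{q_A}\,(2^{n_A}|t-t'|)^h$. The cell has diameter at most $C_0\delta2^{-n_A}$, so Gaussian chaining yields
$$\big|E_\gamma g_A-\sqrt{q_A/2\pi}\big|\le C_0\delta^h\sqrt l+C.\tag{25}$$

**Proof of Lemma 2(b) and (c).** A term $j<q_A$ of $\lambda_{A,t}(\phi_A)$ can be nonzero only if $|t|<2^{-j}\le C|t|$. There are $O(1)$ such terms, each bounded. So $|\lambda_{A,t}(\phi_A)|\le C$.

The form $\xi_A$ has norm $O(1)$ by (4), and mean $\rho\cdot\phi_A=O(1)$ by Proposition 2. Concentration gives $E_\mu\xi_A^4\le C$.

By (1) and Proposition 2,
$$\sum_s\rho(s)\max_{t\in A}|\langle\lambda_{A,t},X(s)\rangle|\le C\sum_{j<q_A}\sum_n\Big(\frac{2^{-q_A}2^{-n}}{\max(2^{-n},2^{-j})^2}\Big)^\alpha\le C\sum_{j<q_A}2^{-\alpha(q_A-j)}\le C.\tag{26}$$

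Let $(\mathcal O_r)$ be the Ornstein–Uhlenbeck semigroup of $\gamma$, and put
$$U=\int_\varepsilon^\infty e^{-r}\,\mathcal O_r\nabla g_A\,dr .$$
This vector field is bounded and Lipschitz. It takes its values in the convex hull of 0 and the vectors $\lambda_{A,t}$, and it satisfies
$$\langle U,X\rangle-\mathrm{div}\,U=\mathcal O_\varepsilon g_A-E_\gamma g_A .$$

Apply (5) to $U$, use (26), and let $\varepsilon\to0$. We obtain $|E_\mu g_A-E_\gamma g_A|\le C$. Since $g_A$ is $C\sqrt l$-Lipschitz, concentration gives $E_\mu(g_A-E_\gamma g_A)^2\le Cl$. With (25), this completes (b).

Now let $\zeta$ be $\xi_A$ truncated to $[-l^{1/4},l^{1/4}]$, and apply (5) to $\zeta U$. We have $|\langle U,\nabla\zeta\rangle|\le\max_t|\lambda_{A,t}(\phi_A)|\le C$. Using (26) and letting $\varepsilon\to0$, we get
$$|E_\mu[(g_A-E_\gamma g_A)\zeta]|\le Cl^{1/4}.$$
The fourth moment bound gives $\|\xi_A-\zeta\|_{L^2(\mu)}\le Cl^{-1/4}$. So replacing $\zeta$ by $\xi_A$ costs another $Cl^{1/4}$, and
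$$E_\mu[g_A\xi_A]=(E_\gamma g_A)\,\rho\cdot\phi_A+O(l^{1/4}).$$
Together with (25), this is (c). □

## D Computation of the constant

**Brownian motion.** Take $x=1/2$. The two sides of $x$ are independent Gaussian random walks. We use two classical facts [4]:

- Such a walk stays positive for $n$ steps with probability $u_n=\binom{2n}n4^{-n}\sim(\pi n)^{-1/2}$.
- Its bridge of length $k$ stays positive between its endpoints with probability $1/k$.

On a side with $n$ points, the $k$-th point $s$ therefore satisfies
$$\rho(s)|s|^{1/2}=\frac1{k\sqrt{2\pi}}\,\frac{u_{n-k}}{u_n}.$$
The sum over $k$ is $(\ln n+O(1))/\sqrt{2\pi}$. Proposition 4 with $\varphi=1$ gives $\kappa_{1/2}=(\ln2)/\pi$.

**Upper bound.** By Proposition 1, there is $u>0$ such that, for large $l$, some $x\in[u,1-u]$ has $\gamma(K_{T_x})=P(\tau=x)\ge2^{-l-1}$. The transport inequality between $\gamma$ and $\mu$ gives $\|m_T\|^2\le2(l+1)\ln2$. By Propositions 2, 3 and 4,
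$$\|m_T\|^2=\sum_s\rho(s)m_T(s)=\frac{2\omega_h^2\ln2}{I_h}\,l+o(l).$$
Hence $\omega_h^2\le I_h$.

**Lower bound.** Let $T$ contain $\pm1$. The form $Y=X(1)+X(-1)$ has variance $4-4^h$ under $\gamma$. By (2), it has nonnegative covariance with every $X(s)$. So $\gamma(K_T\mid Y=y)$ is nondecreasing in $y$, and it vanishes for $y<0$. It follows that
$$E_\mu Y\ge E_\gamma[Y\mid Y>0]=\sqrt{2(4-4^h)/\pi}.$$
Letting $T$ become dense gives $\omega_h^2\ge(4-4^h)/(2\pi)$.

**Small exponents.** For $h<1/2$, the inverse of the covariance matrix has nonpositive off-diagonal entries, and the measures $\mu_T$ are positively associated: increasing functions have nonnegative covariance [11, Lemma 3.3]. By (22), $m_T(t)$ increases with $T$, so $m_T(t)\le\omega_h|t|^h$. Therefore
$$E\max f=E[f(\tau)-f(0)]=\sum_xP(\tau=x)\,m_{T_x}(-x)\le\omega_h .$$
Letting $l\to\infty$ gives $\omega_h\ge E\max_{[0,1]}F$. Points spaced by $2^{-1/h}$ are at mutual $L^2$ distance at least $1/2$. Sudakov's minoration then gives $\omega_h\ge c/\sqrt h$, with $c$ absolute.

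**End of the proof of Theorem 2.** By (3), $I_h\asymp(1-h)/h$ with absolute constants. The last two lower bounds give $\omega_h^2\ge cI_h$ for $h\ge1/2$ and for $h<1/2$ respectively. Together with $\omega_h^2\le I_h$, this shows that $\kappa_h\asymp I_h^{-1/2}\asymp\sqrt{h/(1-h)}$. □
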